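# PULSE: Reaching the Limit of Task Overlap for Long Training Sequences in Multi-Model Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—** In multi-model hierarchical federated learning, each vehicle trains several tasks in sequence. The HEART scheduler of Yang et al. ranks these tasks using an *overlap score*, which counts how often two vehicles train a shared task at the same position. We determine how far this score can be improved. Suppose that every vehicle holds $r$ tasks, and measure the score against the ceiling at which all shared tasks are aligned. First, HEART derives all sequences from one common order, and the best common order guarantees exactly a fraction $h_r\sim\sqrt{\pi/(4r)}$. Second, we define a constant $\kappa$ through a random assignment problem and prove that $0.452<\kappa<0.489$. For every $\varepsilon>0$ and all large $r$, PUblic-Label SEquencing (PULSE) attains the fraction $\kappa-\varepsilon$ in expectation, although no vehicle sees another vehicle's tasks. Third, we prove a matching limit. For every large fixed $r$, some fleets admit at most $\kappa+\varepsilon$, and it is NP-hard to distinguish them from fleets that attain the ceiling. The approximation threshold remains $\kappa$ for unequal sequence lengths that are all large and bounded by a constant. These results concern the overlap score, not wall-clock latency.

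## I. Introduction

Connected vehicles collect data for many learning tasks at once. Hierarchical Federated Learning (HFL) trains the corresponding models on the vehicles and aggregates them at edge servers (ESs) and then in the cloud. A vehicle with several tasks must decide which to train first, and an ES prefers that its vehicles work on a given task at the same time. Vehicles hold different task sets, so this preference cannot always be met. We ask how much of it can be met, and how much of that an efficient algorithm can find.

### A. Investigations on Task Ranking and Consistent Assignment

Work on multi-job federated learning often concentrates on selecting devices for each job [2]. Yang et al. [1] also treat the training sequence as a decision variable. Stage 2 of their HEART method combines an overlap score with an upload score and ranks tasks greedily. They evaluate the method experimentally. We know of no earlier approximation guarantee or hardness result for their overlap score.

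Two lines of theory are close. In *memoryless worker-task assignment* [3], a set of $r$ tasks is mapped to $r$ positions so that replacing one task moves few others. Berger et al. [4] achieve $O(\log r)$ expected moves, Kuszmaul [5] gives a nearly matching lower bound, and Li et al. [6] give a matching one. These bounds concern nearly equal sets. For the overlap score, the critical case is two sets that share a single task.

The second line treats *one position*, so that each set selects just one element. Min-wise hashing [7] does this consistently without communication, and Bavarian et al. [8] study the optimality of such correlated sampling. Cardinal and Dumeunier [9] show that maximizing the sum of squared class sizes in this setting has approximation threshold $1/2$. In a training sequence, the positions also compete for the same tasks. We show that this lowers the threshold strictly below $1/2$.

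### B. Motivation and Overview of Our Methodology

Under a common order, one missing task shifts every later task of a vehicle. PULSE instead gives each task a public random vector of bids for positions, and each vehicle solves its own assignment problem.

An ES that knows all task sets might be expected to do better. Our main result is that, for long sequences and in the worst case, it cannot do so in polynomial time unless P = NP. The reduction uses Feige's partition systems [10] and the color-permutation idea of Feige et al. [11]. The new ingredient is a comparison lemma, which replaces correlated bundles of bids by a Poisson process while almost preserving an upper bound on the optimal assignment. It lets the hardness result meet the algorithm at the same constant.

**Table I: A summary of related works**

| Study | Setting | Guarantee | Limit |
|---|---|---|---|
| [1] | Overlap score | Experimental | None |
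| [4]–[6] | Sets differing in one task | $O(\log r)$ expected moves | $\Omega(\log r)$ |
| [9] | One position | Ratio $1/2$ | $1/2+\varepsilon$ is NP-hard |
| This paper | Overlap score, large $r$ | Ratio $\kappa-\varepsilon$ | $\kappa+\varepsilon$ is NP-hard |

### C. Summary of Contributions

- *Exact Limit of Common Orders:* With $r$ tasks per vehicle, the best common order guarantees exactly $h_r$ of the ceiling and loses a factor $\Theta(\sqrt r)$ against the optimum in the worst case. With at most $r$ tasks per vehicle, the loss can be $\Omega(r/\log r)$ (Theorem 1).

- *A Tight Threshold for Long Sequences:* For large equal lengths, PULSE attains $\kappa-\varepsilon$ of the ceiling (Theorem 2). Exceeding $\kappa+\varepsilon$ is impossible on some fleets, and is NP-hard even on fleets where perfect overlap exists (Theorem 3). We prove $0.452<\kappa<0.489$ (Theorem 4), but have no closed form for $\kappa$.

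- *Extension to Unequal Lengths:* A randomized algorithm attains $\kappa-\varepsilon$ of the optimum when all lengths are large and bounded by a constant. A greedy algorithm attains $1/4$ of the optimum on every fleet (Theorem 5).

Section II sets up the model and Section III analyzes common orders. Section IV presents PULSE and its optimality, Section V tabulates the guarantees, and Section VI concludes. The longer proofs are in the Appendix.

## II. Background and Preliminaries

We consider one ES in one edge iteration, after tasks have been assigned. Write $[r]=\{1,\dots,r\}$, and let $\|\cdot\|$ be the Euclidean norm. A *fleet* is a list $S_1,\dots,S_N$ of finite task sets, with repetitions allowed. Vehicle $n$ has *length* $|S_n|$, and the fleet is *$r$-uniform* if all lengths equal $r$. A *ranking* consists of bijections $\lambda_n:S_n\to[|S_n|]$.

A triple $(n,n',j)$ is *shared* if $n\ne n'$ and $j\in S_n\cap S_{n'}$. It is *aligned* if also $\lambda_n(j)=\lambda_{n'}(j)$. Suppose that $d_j$ vehicles hold task $j$ and that $c_{j,s}$ of them give it rank $s$. The numbers of aligned and shared triples are
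$$
\Phi=\sum_{j,s}c_{j,s}(c_{j,s}-1),\qquad W=\sum_j d_j(d_j-1). \tag{1}
$$
Thus $\Phi$ is the overlap score of [1, Sec. IV-C], summed over tasks, and $W$ is its *ceiling*. We assume $W>0$ and write $\mathrm{OPT}$ for the maximum of $\Phi$.

A ranking is a *common order* if all vehicles sort their tasks by one linear order. Let $\mathrm{COM}$ be the largest score of a common order. Algorithm 3 of [1] repeatedly selects a task and appends it to the sequence of every vehicle holding it. Its output is therefore a common order, however its scores are weighted.

**Definition 1 (Local Rule).** In a *local rule* of length $r$, tasks receive independent, identically distributed public labels. Every vehicle applies the same procedure, possibly with private randomness, to rank its $r$ tasks. The procedure treats tasks symmetrically and sees only their labels. Let $p(\omega)\in[0,1]^r$ be the distribution of a task's rank given its own label $\omega$. The *value* of the rule is $\mathbb E\|p(\omega)\|^2$.

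**Lemma 1 (Pairwise Guarantee).** *On an $r$-uniform fleet, a local rule of value $v$ aligns each shared triple $(n,n',j)$ with probability at least $v$. Equality holds if $S_n\cap S_{n'}=\{j\}$.*

*Proof.* Condition on the labels of $S_n\cap S_{n'}$. The two ranks of $j$ are then independent and have the same distribution $p'$. So the alignment probability is $\mathbb E\|p'\|^2$. Since $\mathbb E[p'\mid\omega_j]=p(\omega_j)$, Jensen's inequality gives the bound. If only $j$ is shared, then $p'=p(\omega_j)$. ∎

The following *one-round rule* resembles one round of the hashing scheme in [4]. A label consists of a uniform *home rank* in $[r]$ and an independent uniform *priority* $y\in[0,1]$. Each rank goes to the task with the smallest priority among those whose home it is. The remaining tasks fill the free ranks at random.

A task of priority $y$ wins its home with probability $(1-y/r)^{r-1}\ge e^{-y}$. The value of this rule is therefore at least
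$$
v_r=\int_0^1(1-y/r)^{2r-2}\,dy\ \ge\ \frac{1-e^{-2}}2>0.432. \tag{2}
$$

## III. Task Overlap under a Common Order

Define
$$
h_r=\frac{4^{r-1}\,((r-1)!)^2}{(2r-1)!}\sim\sqrt{\frac{\pi}{4r}}.
$$

**Theorem 1 (Limit of Common Orders).**

*(i) The infimum of $\mathrm{COM}/W$ over $r$-uniform fleets is $h_r$.*

*(ii) The supremum of $\mathrm{OPT}/\mathrm{COM}$ over $r$-uniform fleets lies between $0.432/h_r$ and $1/h_r$.*

*(iii) For even $r$, its supremum over fleets with lengths at most $r$ lies between $r/(10(1+\ln r))$ and $2r-1$.*

*Proof.* (i) Sorting by independent uniform labels in $[0,1]$ is both a random common order and a local rule. With $m=r-1$, its value is
$$
\int_0^1\sum_{i=0}^m\binom mi^2u^{2i}(1-u)^{2m-2i}\,du
=\frac{(m!)^2}{(2m+1)!}\sum_{i=0}^m\binom{2i}{i}\binom{2m-2i}{m-i}=h_r,
$$
because the last sum equals $4^m$. Lemma 1 gives $\mathrm{COM}\ge h_rW$.

Conversely, take the fleet of all $r$-subsets of $[J]$. By symmetry, every common order has the same score. As $J\to\infty$, the fraction of shared triples with $S_n\cap S_{n'}=\{j\}$ tends to one. The equality case of Lemma 1 gives $\mathrm{COM}/W\to h_r$.

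(ii) Combine (i) with $0.432\,W\le\mathrm{OPT}\le W$, which follows from (2) and Lemma 1.

(iii) In a random common order, $j$ is first in $S_n\cup S_{n'}$ with probability at least $1/(2r-1)$. This proves the upper bound.

For the lower bound, take all $m$-subsets of $[J]$ for $r/2<m\le r$. Choose multiplicities depending only on $m$ so that each task lies in equally many vehicles of each length. Again all common orders have the same score. As $J\to\infty$, the two vehicles of a random shared triple have asymptotically independent uniform lengths and share only $j$.

Given the label $u$ of $j$, its rank in a vehicle of length $m$ is $1+\mathrm{Bin}(m-1,u)$. For every $i\ge0$ we have $\sum_{m\ge1}\Pr[\mathrm{Bin}(m-1,u)=i]=1/u$. Hence
$$
\frac{\mathrm{COM}}W\le\int_0^1\min\Big\{1,\frac2{ru}\Big\}du+o(1)=\frac{2(1+\ln(r/2))}{r}+o(1).
$$
On the other hand, the one-round rule with homes in $[r/2]$ aligns every shared triple with probability at least
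$$
\int_0^1(1-2y/r)^{2r-2}dy\ge\frac{1-e^{-3}}4>\frac15 .
$$
Taking $J$ large completes the proof. ∎

## IV. Problem Formulation and Design of PULSE

We now maximize $\Phi$ over all rankings. We first define the constant that governs this problem, and then give the algorithm and the matching limit.

### A. The Overlap Constant

A *bid* is a vector $w\in[0,1]^r$. Let $A$ be a finite multiset of bids and let $T\subseteq[r]$. Denote by $f(A,T)$ the maximum weight of a matching between $A$ and $T$, where matching $w$ to rank $s$ earns $w_s$. Write $f(A)=f(A,[r])$, and use $+$ for multiset union. The *price* of $s\in T$ is
$$
P_s(A,T)=f(A,T)-f(A,T\setminus\{s\})\in[0,1].
$$

**Lemma 2 (Shapley [13]).** *Prices are nondecreasing in $A$, and*
$$
f(A+w,T)-f(A,T)=\max_{s\in T}\big(w_s-P_s(A,T)\big)_+, \tag{3}
$$
*where an empty maximum is zero. In particular, the gain from adding a bid is nonincreasing in $A$.*

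*Proof.* The new bid is either unmatched or matched to some $s$, which gives (3). Now take optimal matchings $M_1$ for $(A+w,T\setminus\{s\})$ and $M_2$ for $(A,T)$. The alternating path that starts at $s$ enters each bid through $M_2$, so it avoids the new bid. Exchanging the matchings along this path yields matchings for $(A+w,T)$ and $(A,T\setminus\{s\})$ with the same total weight. Thus $P_s(A+w,T)\ge P_s(A,T)$. ∎

For a finitely supported measure $\nu$ on bids, let $\Pi_\nu$ contain each bid $w$ independently $\mathrm{Poisson}(\nu(\{w\}))$ times.

**Definition 2 (Overlap Constant).** For a finitely supported probability distribution $\mu$ on $[0,1]^r$, put
$$
K(\mu)=\frac2r\,\mathbb E f(\Pi_{r\mu})-\mathbb E_{w\sim\mu}\|w\|^2 .
$$
The *overlap constant* $\kappa$ is the supremum of $K(\mu)$ over all $r$ and $\mu$.

Clearly $0\le\kappa\le2$. Padding with zero bids shows that every $\nu$ of total mass at most $r$ satisfies
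$$
2\,\mathbb E f(\Pi_\nu)-\int\|w\|^2d\nu\le\kappa r. \tag{4}
$$

### B. Proposed PUblic-Label SEquencing (PULSE)

Fix $\varepsilon>0$. Choose a dimension $r_*$ and a distribution $\mu_*$ on $[0,1]^{r_*}$ with $K(\mu_*)>\kappa-\varepsilon/2$. By continuity, its data can be taken rational. This finite table depends only on $\varepsilon$.

**Step 1. Blocks:** Form $\lfloor r/r_*\rfloor$ disjoint blocks of $r_*$ ranks.

**Step 2. Public labels:** Each task selects at most one block, choosing each with probability $r_*/r$. Its bid is a sample of $\mu_*$ on that block and is zero elsewhere.

**Step 3. Local assignment:** Each vehicle shuffles its tasks uniformly. It then runs a fixed algorithm to find a maximum-weight perfect matching of their bids to $[r]$.

**Theorem 2 (Guarantee of PULSE).** *For every $\varepsilon>0$ and all sufficiently large $r$, PULSE is a polynomial-time local rule of value at least $\kappa-\varepsilon$. Hence $\mathbb E\Phi\ge(\kappa-\varepsilon)W$ on every $r$-uniform fleet. For fixed $r$, an ES can find a ranking with at least this score deterministically in polynomial time.*

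*Proof.* Let $\mu$ be the distribution of the bids. In $\Pi_{r\mu}$ each block receives a copy of $\Pi_{r_*\mu_*}$. Therefore
$$
K(\mu)=\frac{r_*\lfloor r/r_*\rfloor}{r}K(\mu_*)\ge\kappa-\varepsilon
$$
for large $r$.

Let $g(m)$ be the expectation of $f$ on $m$ independent bids. By Lemma 2, $g$ is concave, so $g(r)\ge\mathbb E f(\Pi_{r\mu})$. Bids are nonnegative, so Step 3 attains $f$, and thus $g(r)=r\,\mathbb E\langle w,p(w)\rangle$. It follows that
$$
\mathbb E\|p(w)\|^2\ge2\,\mathbb E\langle w,p(w)\rangle-\mathbb E\|w\|^2\ge K(\mu).
$$
Lemma 1 gives the bound on $\mathbb E\Phi$. For fixed $r$, the alignment of a triple depends on a bounded number of independent choices, each with bounded range. The method of conditional expectations then removes the randomness. ∎

### C. Theoretic Justification and Optimality of PULSE

Our main result shows that knowledge of the whole fleet does not improve the worst-case guarantee. It is proved in **Appendix A**.

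**Theorem 3 (Matching Limit).** *For every $\varepsilon>0$ and every sufficiently large fixed $r$:*

*(i) some $r$-uniform fleet has $\mathrm{OPT}\le(\kappa+\varepsilon)W$;*

*(ii) it is NP-hard to distinguish $r$-uniform fleets with $\mathrm{COM}=\mathrm{OPT}=W$ from those with $\mathrm{OPT}\le(\kappa+\varepsilon)W$.*

**Corollary 1 (Threshold).** *As $r\to\infty$, the following quantities for $r$-uniform fleets all converge to $\kappa$:*

- *the supremum of the values of local rules;*
- *the infimum of $\mathrm{OPT}/W$;*
- *the best polynomial-time approximation ratio, provided that P ≠ NP.*

*Proof.* Theorem 2 bounds all three from below. Lemma 1 and Theorem 3(i) bound the first two from above, and Theorem 3(ii) bounds the third. ∎

The next result, proved in **Appendix B**, separates this threshold from the one-position threshold $1/2$.

**Theorem 4 (Location of the Constant).**
$$
0.452<\kappa\le\frac12-\frac{2}{9e^3}<0.489.
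$$

### D. Extension to Unequal Lengths

With unequal lengths, no constant fraction of $W$ is always attainable. For example, one vehicle holding $[r]$ together with the $r$ singletons has $\mathrm{OPT}=W/r$. Relative to the optimum, however, the threshold persists. The proof is in **Appendix C**.

**Theorem 5 (Unequal Lengths).**

*(i) For every $\varepsilon>0$ there is an $r_1$ with the following property. For every fixed $R$, a randomized polynomial-time algorithm attains $\mathbb E\Phi\ge(\kappa-\varepsilon)\mathrm{OPT}$ on all fleets whose lengths lie between $r_1$ and $R$.*

*(ii) A deterministic polynomial-time algorithm attains $\Phi\ge\mathrm{OPT}/4$ on every fleet.*

**Remark 1 (Scope).** The aggregate score of [1] reduces to the overlap score when its balance factor $\xi_7$ equals one, so Theorem 3 applies to that case of Stage 2. Theorem 1 limits the overlap obtained by HEART for every $\xi_7$. We make no claim about the upload score or the resulting latency.

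## V. Numerical Evaluations

Table II evaluates the formulas above and involves no simulation. From $r=5$ on, even the one-round rule has a better worst-case guarantee than the best common order.

**Table II: Guaranteed fraction of the ceiling on $r$-uniform fleets (rounded)**

| $r$ | 5 | 9 | 16 | 25 | 100 |
|---|---|---|---|---|---|
| Best common order, $h_r$ | 0.406 | 0.300 | 0.223 | 0.178 | 0.089 |
| One-round rule, $v_r$ | 0.481 | 0.458 | 0.446 | 0.441 | 0.435 |
| Ratio $v_r/h_r$ | 1.18 | 1.53 | 2.00 | 2.48 | 4.90 |

## VI. Conclusion and Future Work

On $r$-uniform fleets, giving up HEART's common order raises the guaranteed overlap from at most $h_r=\Theta(1/\sqrt r)$ of the ceiling to $\kappa-o(1)$. For long sequences no ranking method guarantees more, and no efficient method does so even when perfect overlap exists, unless P = NP. It remains open to evaluate $\kappa$ exactly, to determine the threshold for short sequences, and to close the gap between $1/4$ and $\kappa$ for unrestricted lengths.

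## Appendix

We use the standard Poisson derivative formula. For bounded $H$ and $\Pi=\Pi_{\nu_0+t\nu}$,
$$
\frac{d}{dt}\mathbb E H(\Pi)=\int\mathbb E\big[H(\Pi+w)-H(\Pi)\big]\,d\nu(w). \tag{5}
$$

### A. Analysis of the Matching Limit

#### 1) Key Lemma

The lemma says that independent bundles of bids are hardly better than Poisson bids when each bundle has small expected weight on most ranks. The proof deletes a few ranks at random to limit price changes, in the spirit of the perturbation argument in [17].

**Lemma 3 (Poisson Comparison).** *Let $B_1,\dots,B_L$ be independent random multisets of $D$ bids in $[0,1]^r$, each with finitely many possible values, where $LD\le r$. Let $\nu_\ell(\{w\})$ be the expected multiplicity of $w$ in $B_\ell$, and put*
$$
\nu=\sum_\ell\nu_\ell,\qquad m_\ell=\int w\,d\nu_\ell,\qquad\delta=\frac1r\sum_\ell\|m_\ell\|^2 .
$$
*Then $\mathbb E f(B_1+\dots+B_L)\le\mathbb E f(\Pi_\nu)+2\delta^{1/5}r$.*

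*Proof.* The cases $\delta=0$ and $\delta\ge1$ are trivial. Otherwise let $\eta=\delta^{1/5}$. Choose $\theta$ uniformly in $[0,\eta]$, and let $T$ contain each rank independently with probability $1-\theta$. The function $\bar f(A)=\mathbb E_Tf(A,T)$ satisfies
$$
f(A)-\eta r\le\bar f(A)\le f(A). \tag{6}
$$

**Step 1: Bounding the total price increase.** Fix multisets $A$ and $C$. Put $\Delta_s=P_s(A+C,T)-P_s(A,T)$ for $s\in T$, and $\Delta_s=0$ otherwise. By Lemma 2, $\Delta_s\in[0,1]$.

The function $G(T)=f(A+C,T)-f(A,T)$ takes values in $[0,|C|]$ and satisfies $\Delta_s=G(T)-G(T\setminus\{s\})$. In particular, it is nondecreasing in $T$. Therefore
$$
-\frac{d}{d\theta}\mathbb E[G\mid\theta]
=\sum_s\mathbb E\big[G(T\cup\{s\})-G(T\setminus\{s\})\mid\theta\big]
\ge\sum_s\mathbb E[\Delta_s\mid\theta].
$$
Averaging over $\theta$ gives
$$
\mathbb E_T\sum_s\Delta_s\le|C|/\eta. \tag{7}
$$

**Step 2: Replacing one bundle.** Fix $A$ and $\ell$, and let $I=\int[\bar f(A+w)-\bar f(A)]\,d\nu_\ell$. Gains are nonincreasing, so
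$$
\mathbb E\bar f(A+B_\ell)\le\bar f(A)+I. \tag{8}
$$

Now take $C=\Pi_{t\nu_\ell}$ with $t\in[0,1]$. By (3), adding $C$ to $A$ reduces the gain of a further bid $w$ by at most
$$
\max_s\min\{w_s,\Delta_s\}\le\langle w,\Delta\rangle^{1/2}.
$$
The vector $\Delta$ does not depend on $w$, and $\nu_\ell$ has mass $D$. Using the Cauchy–Schwarz inequality twice, together with $\Delta_s^2\le\Delta_s$, we obtain
$$
\int\langle w,\Delta\rangle^{1/2}d\nu_\ell
\le\big(D\langle m_\ell,\Delta\rangle\big)^{1/2}
\le D^{1/2}\|m_\ell\|^{1/2}\Big(\sum_s\Delta_s\Big)^{1/4}.
$$
Since $\mathbb E|C|\le D$, (7) and Jensen's inequality bound the expectation of the right side by
$$
e_\ell=D^{3/4}\|m_\ell\|^{1/2}\eta^{-1/4}.
$$
Integrating (5) over $t\in[0,1]$ and using (8) gives
$$
\mathbb E\bar f(A+\Pi_{\nu_\ell})\ge\bar f(A)+I-e_\ell\ge\mathbb E\bar f(A+B_\ell)-e_\ell .
$$

**Step 3: Summing the errors.** Replace the bundles one at a time by independent Poisson processes, each time conditioning on the union $A$ of the other parts. By Hölder's inequality,
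$$
\sum_\ell e_\ell\le(LD)^{3/4}(\delta r)^{1/4}\eta^{-1/4}\le\delta^{1/5}r .
$$
Together with (6), this proves the lemma. ∎

#### 2) The Source Problem

There is a constant $\gamma>0$ for which it is NP-hard to distinguish two kinds of 5-regular graph $(V,E)$ [11]. A *yes-graph* is 3-colorable. In a *no-graph*, every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic. We may assume $\gamma\le1/5$, so that $K_6$ is a no-graph.

Consider the following two-prover game. Choose $u\in V^t$ uniformly. Then choose $q\in E^t$ uniformly subject to $q\sim u$, which means that each coordinate of $q$ is an edge containing the corresponding coordinate of $u$. By regularity, $q$ is uniform on $E^t$.

The first prover sees $q$ and properly colors the two endpoints of each of its $t$ edges. Its answer $a$ lies in a set $\mathcal A_q$ of size $6^t$. The second prover sees $u$ and answers $\ell\in[3]^t$. They win if $\pi_{q,u}(a)=\ell$, where $\pi_{q,u}$ reads off the colors given to $u$. This map is exactly $2^t$-to-one.

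For a no-graph and $t=1$, the winning probability is at most $1-\gamma/2$. The parallel repetition theorem [12] then bounds it for general $t$ by $\sigma=2^{-ct}$, where $c>0$ depends only on $\gamma$. This bound also holds for randomized provers.

#### 3) Proof of Theorem 3

**Step 1: Construction.** Fix integers $k\ge2$, $t\ge1$ and $r\ge6^t$. Put $b=\lfloor r/6^t\rfloor$ and $r'=6^tb$. The *main tasks* are the tuples
$$
(i,q,a,\beta),\qquad i\in[k],\quad q\in E^t,\quad a\in\mathcal A_q,\quad\beta\in[b].
$$
For $\rho=(u,q_1,\dots,q_k)$ with all $q_i\sim u$, and for $\ell\in[3]^t$ and $i\in[k]$, define the bundle
$$
\mathcal J(\rho,\ell,i)=\{(i,q_i,a,\beta):\ \pi_{q_i,u}(a)=\ell,\ \beta\in[b]\}.
$$
It has $D=2^tb$ tasks.

Create one vehicle for each $\rho$ and each map $z:[3]^t\to[k]$. It holds the $r'$ main tasks
$$
S=\bigcup_{\ell}\mathcal J(\rho,\ell,z(\ell)),
$$
together with $r-r'$ private tasks that no other vehicle holds. Private tasks contribute nothing to (1). The fleet is $r$-uniform and has polynomial size for fixed $k,t,r$.

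For a uniformly random vehicle, each $q_i$ is uniform on $E^t$. Given $\rho$, each task $(i,q_i,a,\beta)$ is present with probability $1/k$. All main tasks therefore have the same number of holders, $d=N/(k|E|^t)\ge2$.

**Step 2: Yes-graphs.** Let $\chi$ be a proper 3-coloring. For $\tau\in\mathrm{Sym}(3)^t$, let $\tau\chi(q)$ and $\tau\chi(u)$ be the answers obtained from $\chi$ by permuting the colors in each coordinate. The map $\tau\mapsto\tau\chi(q)$ is a bijection onto $\mathcal A_q$.

Identify $[r']$ with $\mathrm{Sym}(3)^t\times[b]$, and give task $(i,q,\tau\chi(q),\beta)$ the rank $(\tau,\beta)$. Vehicle $(\rho,z)$ holds exactly one task of this rank, namely the one with $i=z(\tau\chi(u))$ and $q=q_i$. Sorting all main tasks by rank, with private tasks last, is thus a common order of score $W$.

**Step 3: Turning a ranking into bids.** Now take a no-graph and any ranking. Expectations below refer to a uniformly random vehicle, with main tasks $S$ and ranking $\lambda$. For a main task $j$, let $p_j(s)=c_{j,s}/d$. Let $Z$ be the average of $\|p_j\|^2$ over main tasks. Then
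$$
\frac{\Phi}{W}=\frac{dZ-1}{d-1}\le Z,\qquad
r'Z=\mathbb E\sum_{j\in S}\|p_j\|^2=\mathbb E\sum_{j\in S}p_j(\lambda(j)).
$$

Let $p_j^\rho$ be the distribution of $\lambda(j)$ given $\rho$ and $j\in S$. Define the bid $w_j^\rho=\min\{p_j,p_j^\rho\}$ coordinatewise. Replacing $x$ by $\min\{x,y\}$ never decreases $2xy-x^2$. Hence
$$
\begin{aligned}
r'Z&=\mathbb E\sum_{j\in S}\big(2\langle p_j,p_j^\rho\rangle-\|p_j\|^2\big)\\
&\le\mathbb E\sum_{j\in S}\big(2\langle w_j^\rho,p_j^\rho\rangle-\|w_j^\rho\|^2\big)\\
&=\mathbb E\sum_{j\in S}\big(2w_j^\rho(\lambda(j))-\|w_j^\rho\|^2\big)\\
&\le\mathbb E\Big[2f\big(\{w_j^\rho\}_{j\in S}\big)-\sum_{j\in S}\|w_j^\rho\|^2\Big].
\end{aligned}
$$

Given $\rho$, the multisets $B_\ell=\{w_j^\rho:j\in\mathcal J(\rho,\ell,z(\ell))\}$ are independent. Let $\delta_\rho$ be their parameter in Lemma 3. That lemma, (4) and Jensen's inequality give
$$
r'Z\le r\big(\kappa+4(\mathbb E\delta_\rho)^{1/5}\big). \tag{9}
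$$

**Step 4: Bounding $\mathbb E\delta_\rho$.** Put $x_{i\ell s}=\sum_{j\in\mathcal J(\rho,\ell,i)}w_j^\rho(s)$. Then
$$
\delta_\rho=\frac1{rk^2}\sum_{i,i'}\sum_{\ell,s}x_{i\ell s}\,x_{i'\ell s}.
$$

First consider $i=i'$. Given $\rho$, all tasks of $\mathcal J(\rho,\ell,i)$ are present on the same event $z(\ell)=i$, and at most one of them has rank $s$. Since $w_j^\rho\le p_j^\rho$, we get $x_{i\ell s}\le1$ and $\sum_{\ell,s}x_{i\ell s}\le r'$. These terms contribute at most $1/k$.

Next fix $i\ne i'$ and $s$. For every $q$, the sum
$$
\frac1k\sum_{a,\beta}p_{(i,q,a,\beta)}(s)
$$
is the probability, given $q_i=q$, that a task of the form $(i,q,\cdot,\cdot)$ has rank $s$. It is therefore at most one. So the first prover can answer each $a$ with probability at least $k^{-1}\sum_\beta p_{(i,q,a,\beta)}(s)$.

The second prover samples $q'\sim u$, draws $a'$ in the same way using $i'$, and answers $\pi_{q',u}(a')$. Since $w_j^\rho\le p_j$, the provers win with probability at least $k^{-2}\,\mathbb E\sum_\ell x_{i\ell s}x_{i'\ell s}$. This probability is at most $\sigma$. Summing over $s$, $i$ and $i'$, and adding the terms with $i=i'$, gives
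$$
\mathbb E\delta_\rho\le\frac1k+k^2\sigma. \tag{10}
$$

**Step 5: Choosing the parameters.** By (9) and (10), every no-graph gives
$$
\frac{\mathrm{OPT}}W\le\frac r{r'}\Big(\kappa+4\big(1/k+k^22^{-ct}\big)^{1/5}\Big).
$$
Choose $k$, and then $t$, so that the parenthesis is at most $\kappa+\varepsilon/2$. Since $r/r'\to1$, the bound is at most $\kappa+\varepsilon$ for all large $r$. With Step 2 this proves (ii). Applying the construction to $K_6$ proves (i). ∎

### B. Analysis of the Overlap Constant

#### 1) Key Lemma

The next bound has the form of the Karp–Sipser formula [15], but it holds for an arbitrary distribution of neighborhoods. Its proof is an interpolation argument (cf. [16]). For $w\in\{0,1\}^r$, let $|w|$ be its number of ones.

**Lemma 4 (Unweighted Bids).** *For every finite measure $\nu$ on $\{0,1\}^r$ and every $F\in(0,1]$,*
$$
\mathbb E f(\Pi_\nu)\le r(1-F+F\ln F)+\Gamma,\qquad
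\Gamma=\int\big(1-(1-F)^{|w|}\big)d\nu .
$$

*Proof.* Fix $\zeta>0$. For $t\in[0,1]$ and $\xi\in[0,\infty)^r$, let $A$ consist of $\Pi_{t\nu}$ and, independently for each $s$, $\mathrm{Poisson}(\xi_s)$ copies of the $s$th unit vector. Define
$$
U(t,\xi)=\mathbb E f(A)-F\sum_s\xi_s-t(\Gamma+\zeta).
$$
Since $f\le r$ and $F>0$, this smooth function attains its maximum. All prices $P_s=P_s(A,[r])$ are 0 or 1.

At a maximizer we have $\partial U/\partial\xi_s\le0$. By (3) and (5), this says that $\Pr[P_s=0]\le F$.

By Lemma 2, the events $\{P_s=1\}$ are increasing in the independent Poisson multiplicities. Harris's inequality [14] states that such events are positively correlated. A new bid $w$ therefore has expected gain
$$
1-\Pr[P_s=1\text{ whenever }w_s=1]\le1-(1-F)^{|w|}.
$$
Thus $\partial U/\partial t\le-\zeta$ at the maximizer, which forces $t=0$. Consequently,
$$
U(1,0)\le r\max_{x\ge0}\big(1-e^{-x}-Fx\big)=r(1-F+F\ln F).
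$$
Letting $\zeta\to0$ completes the proof. ∎

#### 2) Proof of Theorem 4

**Step 1: Upper bound.** For $x\in(0,1)$, let $w^x$ be the indicator vector of $\{s:w_s>x\}$, and let $A^x=\{w^x:w\in A\}$. Then
$$
f(A)\le\int_0^1f(A^x)\,dx,\qquad\|w\|^2=2\int_0^1x\,|w^x|\,dx .
$$
Apply Lemma 4 at each level $x$ with a parameter $F_x$. For every $\mu$ this gives
$$
K(\mu)\le2\int_0^1\Big[1-F_x+F_x\ln F_x+\max_{i\in\mathbb Z_{\ge0}}\big(1-(1-F_x)^i-ix\big)\Big]dx .
$$
If $F_x(1-F_x)\le x\le F_x$, the maximum is attained at $i=1$, and the bracket equals $1-x+F_x\ln F_x$. We meet this condition as follows:

- for $x\ge e^{-1}$, take $F_x=x$;
- for $e^{-1}-e^{-2}\le x<e^{-1}$, take $F_x=e^{-1}$;
- for smaller $x$, take the root $F_x\in(0,e^{-1})$ of $F(1-F)=x$.

With this choice,
$$
\int_0^1F_x\ln F_x\,dx
=\int_{1/e}^1F\ln F\,dF-e^{-3}+\int_0^{1/e}(1-2F)F\ln F\,dF
=-\frac14-\frac1{9e^3}.
$$
Hence $K(\mu)\le\frac12-\frac2{9e^3}$.

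**Step 2: Lower bound.** By Lemma 1 and Theorem 3(i), it suffices to give local rules whose values have limit inferior above $0.452$ as $r\to\infty$.

Give each task three independent pairs of a home rank and a priority. In round $i$, every unplaced task requests its $i$th home. Each free rank accepts the requester with the smallest $i$th priority. After three rounds, fill the free ranks at random.

Let $R_i$ be the number of unplaced tasks before round $i$, which is also the number of free ranks. Given the past, each free rank stays free with probability $(1-1/r)^{R_i}$, and these events have nonpositive pairwise correlations. By Chebyshev's inequality, $R_i/r\to a_i$ in probability, where $a_1=1$ and $a_{i+1}=a_ie^{-a_i}$.

Fix a task with priorities $y_1,y_2,y_3$. If it is still unplaced, its conditional probability of success in round $i$ is $(R_i/r)(1-y_i/r)^{R_i-1}$. This converges in $L^1$ to $Q_i=a_ie^{-a_iy_i}$. By induction, its probability of placement in round $i$, given its priorities, converges in $L^1$ to $Q_i\prod_{i'<i}(1-Q_{i'})$.

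Given its full label, placement in round $i$ determines the task's rank. So the value of the rule is at least the expected sum of squares of its three placement probabilities. By Jensen's inequality, this remains a lower bound when we condition only on the priorities. The limit inferior of the value is therefore at least
$$
\alpha_1+\beta_1\alpha_2+\beta_1\beta_2\alpha_3,
$$
where
$$
\alpha_i=\mathbb EQ_i^2=\tfrac12a_i(1-e^{-2a_i}),\qquad
\beta_i=\mathbb E(1-Q_i)^2=2e^{-a_i}-1+\alpha_i .
$$
Here $\alpha_1>0.4323$, $\alpha_2>0.0958$, $\alpha_3>0.0508$, $\beta_1>0.168$ and $\beta_2>0.480$. The sum exceeds $0.452$. ∎

### C. Detailed Implementation for Unequal Lengths

#### 1) Proof of Theorem 5(i)

Fix an integer $m\ge\max\{2,3/\varepsilon\}$. Choose a multiple $b$ of $2m$ with $b\ge8m^3$, large enough that PULSE has value at least $\kappa-1/m$ at length $b$. Put $b'=(1-\frac1{2m})b$ and $r_1=4mb$. Divide the ranks into consecutive blocks of size $b$.

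**Step 1: A linear program.** A *plan* for task $j$ sends each holder $n$ either to one of its $\lfloor|S_n|/b\rfloor$ complete blocks or to a discard symbol. Its profit is the number of ordered pairs of distinct holders sent to the same block. We choose a distribution over plans for each task so as to maximize the total expected profit. The constraint is that each block of each vehicle receives at most $b'$ tasks in expectation.

A plan's profit depends only on its vector of block counts, and there are at most $(N+1)^R$ such vectors. The plans with a given vector are the vertices of an integral transportation polytope. Using one scaled copy of this polytope for each task and each vector gives a linear program of polynomial size for fixed $R$. Its solution can be decomposed into plans in polynomial time.

**Step 2: Its value is at least $(1-1/m)\mathrm{OPT}$.** Take an optimal ranking and cut the ranks into consecutive segments of size $b'$. Some residue class of segments modulo $m$ carries at most a fraction $1/m$ of the score. Discard this class, and map the remaining segments in order to blocks $1,2,\dots$.

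A vehicle of length $r\ge r_1$ meets $I=\lceil r/b'\rceil$ segments. The last block that it uses has index at most
$$
I-\lfloor I/m\rfloor\le\frac{2m-2}{2m-1}\cdot\frac rb+2\le\frac rb .
$$
These plans are thus feasible and have the stated profit.

**Step 3: Rounding.** Sample the plans independently. If a block of a vehicle receives at most $b$ tasks, pad it to size $b$ with private dummy tasks and apply PULSE, using labels independent of the plans. Then remove the dummies and put all unplaced tasks into the free ranks.

Condition on a plan for $j$ that sends $n$ and $n'$ to the same block. At either vehicle, the number of other tasks in that block has mean and variance at most $b'$. By Chebyshev's inequality, it reaches $b$ with probability at most $b'/(b-b')^2\le1/(2m)$. If neither block overflows, Lemma 1 shows that the triple is aligned with probability at least $\kappa-1/m$. Therefore
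$$
\mathbb E\Phi\ge(1-1/m)^2(\kappa-1/m)\,\mathrm{OPT}\ge(\kappa-\varepsilon)\,\mathrm{OPT}.\qquad∎
$$

#### 2) Proof of Theorem 5(ii)

We extend the usual greedy algorithm for one position (see [9]). Call $(n,j,s)$ *available* if vehicle $n$ holds $j$ unplaced and its rank $s$ is free. Repeatedly choose the pair $(j,s)$ that is available at the largest number $c$ of vehicles, and make all $c$ placements. This step gains $c(c-1)$.

Fix an optimal ranking and track the score of its placements that are still available. Each new placement destroys at most two of them, one through its task and one through its rank. No pair is available at more than $c$ vehicles, so each destroyed placement lowers the tracked score by at most $2(c-1)$. The step thus lowers it by at most $4c(c-1)$. The tracked score starts at $\mathrm{OPT}$ and ends at zero, so $\mathrm{OPT}\le4\Phi$. ∎
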